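# Between Fixed and Adversarial Networks: A Cube-Root Law for Distributed Optimization over Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed optimization over graphs with spectral gap $1/\chi$ pays a factor $\sqrt\chi$ in communication rounds when the graph is fixed, and a factor $\chi$ when it changes arbitrarily. We study the case in which the graph is drawn independently in every round from an arbitrary distribution over $n$-node graphs with this gap. We prove that the network factor is at most $\min\{n,\chi,(n\chi)^{1/3}\}$, up to logarithms, however the links are correlated within a round. For strongly convex problems this is optimal whenever $\chi\ge n^{4/5}$. In particular, for $n\asymp\chi$ the minimax complexity is $\tilde\Theta(\chi^{2/3}\sqrt\kappa)$, where $\kappa$ is the condition number of the objectives. We also prove that independence saves a power of $\chi$ at every polynomial network size. For $n=\chi^k$, the optimal exponent of $\chi$ lies between $1-2^{-k}$ and $1-2^{-k}/(630k)$. The upper bounds extend to stochastic and nonconvex problems with arbitrary data heterogeneity.

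**Keywords:** Distributed optimization, random networks, communication complexity.

## 1. Introduction

Training one model on data held by $n$ machines amounts to solving

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}[f_i(x;\xi)],\tag{1}$$

where only node $i$ can sample from $\mathcal D_i$. In federated learning the nodes communicate through a server. In distributed learning they communicate with their neighbors in a graph.

Huang et al. (2025) observed that client sampling in Scaffold (Karimireddy et al., 2020) can be read as communication over a random graph, and proposed random graphs as a common model for both settings. Their bound for the gradient tracking method ST-GT is quadratic in the inverse spectral gap $\chi$. This raises the question of what a random network costs when it is used optimally.

The two neighboring models are understood. The optimal network factor is $\sqrt\chi$ for a fixed graph (Scaman et al., 2017) and $\chi$ for an arbitrary sequence of graphs (Kovalev et al., 2021). We show that independently drawn graphs behave like neither.

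### 1.1 Related Work

**Distributed learning.** K-GT (Liu et al., 2024) and ST-GT combine gradient tracking with local updates and allow arbitrary heterogeneity. The lower bound of Kovalev et al. (2021) uses a star on about $\chi$ nodes whose center moves adversarially. Metelev et al. (2024) showed that two edge changes per round suffice for the same bound. Yarmoshik and Klimenko (2026) strengthened it by a logarithm for nonuniform objectives. Dvinskikh et al. (2026) recover $\sqrt\chi$ when the network varies slowly, which independent draws generally do not.

For random networks, Even et al. (2021) accelerate pairwise gossip at a rate that involves effective resistances. Metelev et al. (2024) accelerate consensus on Markovian networks whose fluctuations are small compared with the mean spectral gap. Both results depend on a further parameter of the distribution. We know of no earlier upper bound in terms of $n$ and $\chi$ alone that improves polynomially on $\min\{n,\chi\}$.

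**Information spreading.** Flooding an adversarial connected network can take $n-1$ rounds (Kuhn et al., 2010). Faster bounds are known under limited dependence between edges (Clementi et al., 2015) and for uniformly random trees (El-Hayek et al., 2023). Dinitz et al. (2018) obtain the exponent $2/3$ in a different model, where uniformly random edges perturb an adversarial graph. Our distribution is arbitrary and need not contain any uniform component.

### 1.2 Contributions

- We prove that information crosses every such network in $\tilde{\mathcal O}((n\chi)^{1/3})$ rounds (Theorem 1). If $n\le\chi^k$ and $\chi$ is large, it also crosses in at most $\chi^{1-2^{-k}/(630k)}$ expected rounds (Theorem 2). These are the main results.
- We derive round complexities for (1) that are polynomially smaller than the adversarial lower bound (Theorem 3).
- We show that the cube root is optimal for $\chi\ge n^{4/5}$. We also show that the saving in the exponent in Theorem 2 is optimal up to a factor $\mathcal O(k)$ (Theorem 4).

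**Paper organization.** Section 2 gives the model and the algorithm. Section 3 relates the model to servers and explains the cube root. Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A.

**Notations.** We write $V=\{1,\dots,n\}$ with $n\ge2$, $\mathbf J=\mathbf 1\mathbf 1^\top/n$, and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide logarithmic factors. We set

$$\mathcal T(n,\chi)=\min\{n,\ \chi,\ (n\chi)^{1/3}\}.$$

## 2. Problem Formulation and Algorithm

### 2.1 Optimization over Independently Drawn Graphs

In round $r$, each node may compute $\tau$ stochastic gradients and exchange messages with its neighbors. The graph $\mathcal G_r$ is the support of a weight matrix $W_r$.

**Assumption 1 (Independent graphs).** The matrices $W_1,W_2,\dots$ are i.i.d., nonnegative, symmetric and doubly stochastic. For some $\chi\ge2$, their second largest eigenvalue is almost surely at most $1-1/\chi$.

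Equivalently, every $\psi\in\mathbb R^V$ with mean $\bar\psi$ satisfies

$$\mathcal E_W(\psi):=\sum_{\{u,v\}}W_{uv}(\psi(u)-\psi(v))^2\ \ge\ \frac1\chi\sum_v(\psi(v)-\bar\psi)^2.\tag{2}$$

In particular, every $\mathcal G_r$ is connected.

A *walk* stays in place or follows one edge of $\mathcal G_r$ in each round $r$. Let $\theta(u,v)$ be the number of rounds after which some walk from $u$ reaches $v$. We then say that $u$ has *informed* $v$. Define

$$d(u,v)=\mathbb E[\theta(u,v)],\qquad H=\max_{u,v}d(u,v).$$

### 2.2 The Algorithm

The algorithm averages stochastic gradients over time, sums them exactly over the network, and passes the result to a centralized method $\mathcal A$. A *window* consists of $F$ consecutive rounds, and $P=(2\lceil\log_2n\rceil+1)F$.

**Algorithm 1.** For each query point $x$ of $\mathcal A$:

1. For $P$ rounds, each node samples stochastic gradients at $x$. Their average is its *token*.
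2. Repeat $\lceil\log_2n\rceil$ times:
   - For one window, broadcast random linear combinations of the tokens.
   - For one window, flood the edge lists of the previous window.
   - Replace the tokens by half as many, rounded up, with the same sum (Lemma 8).
3. For one window, flood the remaining token. Every node divides it by $n$ and passes it to $\mathcal A$.

Step 2 is an application of random linear network coding (Ho et al., 2006), and we claim no novelty for it. Each node broadcasts at most one vector of $\mathbb R^p$ per round, together with edge lists whose size does not depend on $p$. The step uses shared random coefficients and exact arithmetic, and it stores the messages of one window. The nodes need not know the distribution of the graphs or their future values.

## 3. Connection to Federated Learning

Consider a star with $W=\mathbf I-\mathbf L/n$, where $\mathbf L$ is its Laplacian, so that $\chi=n$. With a fixed center this is a server–worker system, and information spreads in two rounds. An adversary who always places the center at an uninformed node forces $n-1$ rounds. If the center is drawn uniformly, then after about $\sqrt n$ rounds some node serves twice and informs everyone.

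A birthday effect of this kind is present for every distribution. We outline informally how it produces a cube root.

Arrange the nodes by their distance $d$ to a root, so that a typical unit of distance contains $n/H$ nodes. Suppose that in most rounds some edge skips $\Delta$ units at a given place. Its endpoint must vary among about $\Delta$ mutually distant candidates, since otherwise a message could wait for the edge and take a shortcut. By the birthday effect, keeping these candidates apart takes about $\Delta^2$ nodes. A band of width $\Delta$ contains only $n\Delta/H$ nodes, so $\Delta\lesssim n/H$. The spectral gap forces $H^2\lesssim\chi\Delta$, and hence $H^3\lesssim n\chi$.

The networks that attain this bound use client sampling as a building block. Consecutive servers are joined by many relay routes, one of which is sampled in each round.

**Table 1.** Rounds for strongly convex problems with exact gradients, up to logarithms.

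| Network | Reference | Rounds | Network factor at $n\asymp\chi$ |
|---|---|---|---|
| Fixed | Scaman et al. (2017) | $\sqrt{\chi\kappa}$ | $\chi^{1/2}$, optimal |
| Arbitrary sequence | Kovalev et al. (2021) | $\chi\sqrt\kappa$ | $\chi$, optimal |
| Random | Huang et al. (2025) | $\chi^2\kappa$ | $\chi^2$ |
| I.i.d. | This work | $\mathcal T(n,\chi)\sqrt\kappa$ | $\chi^{2/3}$, optimal |

## 4. Convergence Results

### 4.1 Assumptions

**Assumption 2 (Convexity).** Each $f_i$ is $\mu$-strongly convex.

**Assumption 3 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz. We write $\kappa=L/\mu$.

**Assumption 4 (Bounded variance).** Stochastic gradients are unbiased and have variance at most $\sigma^2$. The samples are independent of each other and of the graphs.

### 4.2 Information Spreading

**Theorem 1 (Cube-root law).** Under Assumption 1,
$$H\le C\,\mathcal T(n,\chi)\log^2(2n).$$

*Proof.* See Appendix A.2. □

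**Theorem 2 (Polynomial size).** For every integer $k\ge1$ there is $\chi_0(k)$ with the following property. If Assumption 1 holds, $\chi\ge\chi_0(k)$ and $n\le\chi^k$, then
$$H\le\chi^{1-\delta},\qquad \delta=\frac{2^{-k}}{630k}.$$

*Proof.* See Appendix A.3. □

**Remark 1.** Suppose that (2) holds only with probability $\pi$ in each round. Ignoring the other rounds multiplies both bounds by $1/\pi$, and Theorem 3 below still applies. The assumption $\mathbb E\|W_r-\mathbf J\|_2^2=\rho<1$ of Huang et al. (2025) does not by itself permit a factor below $1/(1-\rho)$, as $W_r\in\{\mathbf I,\mathbf J\}$ shows. The improvement comes from the connectivity of the individual draws.

### 4.3 Strongly Convex and Nonconvex Cases

**Theorem 3.** Suppose Assumptions 1, 3 and 4 hold. Let $\bar H\ge H$, for instance the bound of Theorem 1 or 2. Let $\Delta_f\ge f(x_0)-\inf f$ and $\nu\in(0,1)$. For suitable $\mathcal A$ and $F$, Algorithm 1 has the following guarantees with probability at least $1-\nu$ over the graphs. Expectations are conditional on the graphs.

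(a) Under Assumption 2, all nodes obtain the same $\hat x$ with $\mathbb E[f(\hat x)-f^*]\le\epsilon\le\Delta_f/2$ after
$$R=\tilde{\mathcal O}\Big(\bar H\sqrt\kappa\log\frac{\Delta_f}{\epsilon}\Big)+\mathcal O\Big(\frac{\sigma^2}{\mu n\tau\epsilon}\Big)\quad\text{rounds}.$$

(b) Without convexity, all nodes obtain the same $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon\le L\Delta_f$ after
$$R=\tilde{\mathcal O}\Big(\frac{\bar HL\Delta_f}{\epsilon}\Big)+\mathcal O\Big(\frac{\sigma^2L\Delta_f}{n\tau\epsilon^2}\Big)\quad\text{rounds}.$$

*Proof.* See Appendix A.4. □

**Remark 2.** The noise terms show a linear speed-up in $n$ and $\tau$ and do not involve the topology. No measure of heterogeneity appears.

### 4.4 Lower Bounds

We use the *span algorithms* of Scaman et al. (2017) and Kovalev et al. (2021), on the sequence space $\ell_2$. Each node starts from $0$ and may apply linear combinations, $\nabla f_i$ and $\nabla f_i^*$ to the vectors it holds. We allow unlimited local computation, unlimited messages to neighbors, and knowledge of all future graphs.

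**Theorem 4.** Let $\kappa\ge2$, and consider either of the following cases:

(a) $n\le\chi^{5/4}$ and $T_0=c\,\mathcal T(n,\chi)/\log^2(2\chi)$;

(b) $n\ge\chi^k$, $\chi$ is large in terms of $k$, and $T_0=c_k\chi^{1-2^{-k}}/\log^2\chi$, where $c_k>0$ depends only on $k$.

There are an $n$-node network satisfying Assumption 1 and quadratics satisfying Assumptions 2 and 3 with the following property. For every $R$, with probability at least $3/4$, every vector $x$ held by a span algorithm after $R$ rounds satisfies
$$\|x-x^*\|^2\ge\exp\Big(-\frac{8(1+8R/T_0)}{\sqrt\kappa}\Big)\|x^*\|^2 .$$

*Proof.* See Appendix A.5. □

**Remark 3.** For exact gradients and $\chi\ge n^{4/5}$, Theorems 1, 3 and 4 give the minimax complexity $\tilde\Theta(\mathcal T(n,\chi)\sqrt\kappa)$. This range includes the spectral gaps of rings, trees, stars and two-dimensional grids. For $n=\chi^k$, the saving in the exponent of $\chi$ is $2^{-k+\mathcal O(\log(k+1))}$. We do not determine the exact exponent when $n>\chi^{5/4}$.

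## 5. Conclusion

At every polynomial network size, independently drawn graphs admit a power saving over the adversarial factor $\chi$. For poorly connected networks the optimal factor is $\min\{n,(n\chi)^{1/3}\}$, so the spectral gap alone does not determine the complexity. Two questions remain open. One is the exact exponent for $n>\chi^{5/4}$. The other is whether a numerically stable recursion with constant memory can attain the same rates.

## Appendix A. Proof of the Main Results

Throughout, $W$ is one draw of the weight matrix and $\mathcal G$ is its graph. In Sections A.1–A.3 the letter $r$ denotes a radius, and $B(x,r)=\{v:d(x,v)\le r\}$. A set is *$r$-separated* if its pairwise distances exceed $r$. The integer $\ell$ satisfies $\ell\ge\log_2(2n)$. The *drop* of $v$ towards a node $o$ is
$$D_o(v)=\max_{u:\,uv\in\mathcal G}\big(d(v,o)-d(u,o)\big)_+ .$$
Several choices of radii and levels below use region growing (Leighton and Rao, 1999).

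### A.1 Supporting Lemmas

A block of rounds is *$r$-complete* if, within it, every node informs all nodes at distance at most $r$.

**Lemma 1 (The metric $d$).** Let $r\ge1$ and $o,x,u,v\in V$.

(i) $d$ is a metric, and $H\le\min\{n,C\chi\ell\}$. If $\mathbb P(\theta(u,v)\le t)\ge1/2$ for an integer $t$, then $d(u,v)\le2t$.

(ii) A block of $3\ell\lceil2r\rceil\le9\ell r$ rounds is $r$-complete with probability at least $15/16$.

(iii) $\mathbb E[D_o(v)]\le1$.

(iv) If $\Delta\ge22\ell r$, then $\mathbb P\big(\max_{v\in B(x,r)}D_o(v)\ge\Delta\big)\le2/\Delta$.

*Proof.* (i) Reversing the order of $t$ rounds preserves their law and reverses all walks, which gives symmetry. The strong Markov property gives the triangle inequality. By (2), an informed set $S$ gains at least $\mathcal E_W(\mathbf 1_S)\ge\min\{|S|,n-|S|\}/(2\chi)$ nodes in each round. This gives both bounds on $H$. The last claim follows by independent repetition.

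(ii) By Markov's inequality, each of the $3\ell$ sub-blocks fails for a given pair with probability at most $1/2$. A union bound gives $n^2(2n)^{-3}\le1/16$.

(iii) After one round, $v$ has informed a node at distance $d(v,o)-D_o(v)$ from $o$. Hence $d(v,o)\le1+d(v,o)-\mathbb E[D_o(v)]$.

(iv) Let $\pi>0$ be the probability in question. By (ii), $x$ informs $B(x,r)$ in expected time at most $10\ell r$. After a further expected time $1/\pi$, it informs a node within distance $d(x,o)+r-\Delta$ of $o$. Thus $0\le10\ell r+1/\pi+r-\Delta$, so $1/\pi\ge\Delta/2$. □

The next lemma is the general birthday effect. Its growing sets resemble the moats of Goemans and Williamson (1995), and its last step is the counting argument of the Johnson bound.

**Lemma 2 (Packing).** Let $t\le n$ be a positive integer, $\Omega\subseteq V$, and $X$ a $4t$-separated set. Suppose that, for each $x\in X$, the probability that $\mathcal G$ has an edge from $B(x,2t)$ to $V\setminus\Omega$ is at most $1/2$. If $t^2\ge224\ell|\Omega|$, then $|X|\le24\ell|\Omega|/t$.

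*Proof.* Fix $x\in X$. We construct deterministic sets $S_i$ and measures $\Lambda_i$, starting from $\Lambda_0=0$. For $i=1,\dots,t$, put
$$S_i=\{x\}\cup\{v:\Lambda_{i-1}(v)\ge2\ell\}.$$
Let $y_i$ be the lowest-numbered node outside $S_i$ that is adjacent to $S_i$ in $\mathcal G_i$. Set $\Lambda_i(v)=\Lambda_{i-1}(v)+\mathbb P(y_i=v)$. The node $y_i$ exists because $|S_i|\le1+(i-1)/(2\ell)<n$ and $\mathcal G_i$ is connected.

The $y_i$ are independent. The measure $\Lambda^x:=\Lambda_t$ has total mass $t$. Its atoms are at most $3\ell$, since a node receives no more mass once it enters $S_i$.

A node $v\ne x$ that first enters at $S_i$ is missed by $y_1,\dots,y_{i-1}$ with probability at most $e^{-2\ell}$. Hence, with probability at least $1-ne^{-2\ell}\ge7/8$, no entering node is missed. On this event, induction shows that $x$ informs $S_i$ before round $i$ and $y_i$ by round $i$. Lemma 1(i) then gives $S_t\subseteq B(x,2t)$, so $\Lambda^x(\Omega)\ge t/2$.

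For another $x'\in X$, run the same construction on rounds $2t,2t-1,\dots,t+1$ to obtain $y'_1,\dots,y'_t$. The number $N$ of pairs with $y_i=y'_j$ has mean $m=\langle\Lambda^x,\Lambda^{x'}\rangle$. Only pairs that share an index are dependent, so
$$\operatorname{Var}N\le m+2\cdot3\ell m\le7\ell m.$$
If $m\ge28\ell$, then $N>0$ with probability at least $3/4$. In that case $x$ informs $x'$ within $2t$ rounds with probability at least $1/2$, which contradicts separation. Therefore
$$\frac{(|X|t/2)^2}{|\Omega|}\le\Big\|\sum_{x\in X}\Lambda^x\Big\|^2\le3\ell t|X|+28\ell|X|^2 .$$
The last term is at most half of the left side, and the claim follows. □

We also need a standard extraction of an expanding subgraph.

**Lemma 3 (Random matchings).** Let $\Gamma$ be a nonnegative matrix indexed by a nonempty set $X\subseteq V$ and determined by a block of $s$ rounds. Suppose that:

- its diagonal is zero, and its row and column sums are at most $1$;
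- $\Gamma(x,x')>0$ implies that $x$ informs $x'$ within the block;
- the expected sum of its entries is at least $\gamma|X|$, where $\gamma>0$.

Then two distinct nodes of $X$ are at distance at most $8s\ell^2/\gamma$.

*Proof.* Average $\Gamma$ with the transpose of its value on the reversed block. This preserves the hypotheses and makes $\bar\Gamma=\mathbb E\Gamma$ symmetric.

Choose a nonempty $S\subseteq X$ that maximizes $\lambda=\bar\Gamma(S,S)/(|S|\log_2(2|S|))$. Then $\lambda\ge\gamma/\ell$ and $|S|\ge2$. For a partition of $S$ into nonempty sets $U,U'$, put $m=\min\{|U|,|U'|\}$. Maximality gives
$$2\bar\Gamma(U,U')\ge\lambda\Big(|U|\log_2\frac{|S|}{|U|}+|U'|\log_2\frac{|S|}{|U'|}\Big)\ge\lambda m.$$

If $U$ is the informed part of $S$, the next block informs at least $Z=\Gamma(U,U')\le m$ further nodes of $S$. So $\ln(|U|/(|U'|+1))$ increases by at least $Z/(2m)$, which has mean at least $\lambda/4$. This quantity ranges over an interval of length at most $2\ell$. Hence one node informs all of $S$ within $8\ell/\lambda$ blocks in expectation. □

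### A.2 Proof of Theorem 1

Take $\ell=\lceil\log_2(2n)\rceil$, and choose $o$ so that $\phi=d(\cdot,o)$ has maximum $H$. The *length* of an edge $uv$ is $|\phi(u)-\phi(v)|$. The edge *crosses* every level between $\phi(u)$ and $\phi(v)$. Let $S(z,r)=\{v:|\phi(v)-z|\le r\}$. A level $z$ is *$w$-thin* if $|S(z,r)|\le wr$ for all $r>0$.

**Lemma 4 (Long edges).** There is an absolute constant $C_0$ with the following property. Let $w\ge1$ and $\Delta_0=C_0\ell^3w$. A $w$-thin level is crossed by an edge of length at least $\Delta_0$ with probability at most $1/16$.

*Proof.* Let $z$ be $w$-thin. Let $\pi(\Delta)$ be the probability that some edge of length at least $\Delta$ has an endpoint in $S(z,3\Delta)$. We show by downward induction over $\Delta=2^j\Delta_0$ that
$$\pi(\Delta)\le4C_1\ell^2w/\Delta,\qquad C_1=24\cdot8\cdot176.\tag{3}$$
This is trivial for $\Delta>n$. Let $\Delta\le n$ and assume (3) for $2\Delta$. For large $C_0$ we then have $\pi(2\Delta)\le1/2$.

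Put $t=\lfloor\Delta/(88\ell)\rfloor\ge\Delta/(176\ell)$ and $\Omega=S(z,8\Delta)$. Let $X$ be a maximal $4t$-separated subset of $S(z,5\Delta)$. Each $B(x,2t)$ with $x\in X$ lies in $S(z,6\Delta)$, so an edge from it to $V\setminus\Omega$ is counted by $\pi(2\Delta)$. Also $|\Omega|\le8w\Delta$, so $t^2\ge224\ell|\Omega|$ for large $C_0$. Lemma 2 gives $|X|\le C_1\ell^2w$.

An edge counted by $\pi(\Delta)$ but not by $\pi(2\Delta)$ has length below $2\Delta$. Its upper endpoint therefore lies in $S(z,5\Delta)$, and so in some $B(x,4t)$. By Lemma 1(iv),
$$\pi(\Delta)\le\pi(2\Delta)+2|X|/\Delta,$$
which proves (3).

Finally, an edge that crosses $z$ and has length in $[\Delta,2\Delta)$ is counted by $\pi(\Delta)$. Summing (3) over $j$ gives at most $8C_1/(C_0\ell)\le1/16$. □

**Choice of a band.** Put $h=H/(5\ell)$, and let $N_i=|\{\phi\le2hi\}|$ for $0\le i\le2\ell$. The odds $N_i/(n-N_i)$ lie in $[1/n,n]$, so they cannot double at every step. Hence, for some $i$,
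$$N_{i+1}-N_i\le m:=\min\{N_i,\ n-N_{i+1}\}.$$
Let $I=[2hi,2hi+h]$ and $U=\{2hi<\phi\le2h(i+1)\}$, so that $|U|\le m$.

Set $w=24n/h\ge1$. Apply the Hardy–Littlewood maximal inequality to the counting measure of the values $\phi(v)$. It shows that the levels that are not $w$-thin have Lebesgue measure at most $6n/w=h/4$.

If $\Delta_0>h$, then $H^2\le C\ell^5n$. Together with $H\le C\chi\ell$, this gives $H^3\le C\ell^6n\chi$. We may therefore assume $\Delta_0\le h$.

**A test function.** Let $Z\subseteq I$ be the set of levels crossed by no edge of length at least $\Delta_0$. By Lemma 4 and Markov's inequality, $Z$ has measure $|Z|\ge h/2$ with probability at least $3/4$. By Lemma 1(iii), $\sum_{v\in U}D_o(v)\le4m$ with probability at least $3/4$. Fix a $W$ with both properties that satisfies (2), and put
$$\psi(v)=|Z\cap(-\infty,\phi(v)]|.$$

An edge along which $\psi$ changes has length below $\Delta_0$, and its upper endpoint $v$ lies in $U$. It contributes at most $W_{uv}\Delta_0D_o(v)$ to the energy. Thus $\mathcal E_W(\psi)\le4m\Delta_0$.

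On the other hand, $\psi=0$ on at least $m$ nodes and $\psi=|Z|$ on at least $m$ nodes. So $\sum_v(\psi(v)-\bar\psi)^2\ge mh^2/8$, and (2) yields
$$h^2\le32\chi\Delta_0=C\ell^3n\chi/h .$$
Again $H^3\le C\ell^6n\chi$. Lemma 1(i) supplies the other two terms of $\mathcal T$. □

### A.3 Proof of Theorem 2

Fix $k$ and set
$$\ell=\lceil\log_2(2\chi^k)\rceil,\qquad \eta=\frac1{30k},\qquad Q=\chi^\delta .$$
All statements in this section are for $\chi$ large in terms of $k$. In particular, $\ell$ exceeds any fixed constant and $Q$ exceeds any fixed power of $\ell$.

We will show that a slow network contains many balls of smaller and smaller size. The obstacle is that distant balls could satisfy (2) by connecting to shared hubs. We first rule this out.

A *hub system of radius $r$* consists of node sets $X\ne\emptyset$ and $Y$, capacities $g_y>0$, and numbers $a_W(x,y)\ge0$ determined by $W$, such that:

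- $X$ is $\ell^8r$-separated;
- $\sum_ya_W(x,y)\le1$ and $\sum_xa_W(x,y)\le g_y$;
- $a_W(x,y)>0$ implies that $\mathcal G$ has an edge between $B(x,r)$ and $B(y,r)$.

Write $\bar a=\mathbb E\,a_W$, $w=\sum_{x,y}\bar a(x,y)$ and $g(Y)=\sum_yg_y$.

**Lemma 5 (Shrinking a hub system).** Let $r\le\chi$ be a positive integer. Suppose that a hub system of radius $r$ satisfies
$$w\ge\alpha|X|,\quad w\ge q\,g(Y),\quad \bar a(x,y)\le\ell^{-3}qg_y,\quad r\alpha\ge1,\quad r^2\alpha q\ge1 .$$
Then there is a hub system of radius $r$ on subsets $X',Y'$, with unchanged ratios $\bar a(x,y)/g_y$, such that
$$|X'|\le\frac{8|X|}{r\alpha},\qquad w'\ge\frac{r\alpha q}{16}|X'|,\qquad w'\ge\ell^{-3}q\,g'(Y').$$

*Proof.* **Regularization.** Put $\alpha_x=\sum_y\bar a(x,y)\le1$ and $q_y=\sum_x\bar a(x,y)/g_y\le1$. The rows with $\alpha_x<\alpha/4$ and the columns with $q_y<q/4$ carry total weight at most $w/2$. Since $\alpha,q\ge\chi^{-2}$, the remaining rows and columns each fall into at most $3\ell$ dyadic classes.

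So there are $X_1,Y_1$ and numbers $\alpha_1\ge\alpha/4$, $q_1\ge q/4$ with $\alpha_x\in[\alpha_1,2\alpha_1)$ on $X_1$, $q_y\in[q_1,2q_1)$ on $Y_1$, and
$$w_1:=\bar a(X_1,Y_1)\ge\frac{w}{18\ell^2}\ge\frac{\max\{\alpha_1|X_1|,\ q_1g(Y_1)\}}{18\ell^2}.$$
From now on, sums run over $X_1$ and $Y_1$. For independent draws $W,W'$, define
$$\beta_W(y)=\sum_x\frac{a_W(x,y)}{g_y}\le1,\qquad u_W(x)=\sum_y\bar a(x,y)\beta_W(y),$$
$$\Gamma_{W,W'}(x,x')=\sum_y\frac{a_W(x,y)\,a_{W'}(x',y)}{g_y}.$$
Let $\Sigma$ be the expected sum of the entries of $\Gamma_{W,W'}$. By Cauchy–Schwarz,
$$\Sigma=\mathbb E\sum_xu_W(x)=\sum_yg_y(\mathbb E\beta_W(y))^2\ge\frac{w_1^2}{g(Y_1)}\ge\frac{q_1w_1}{18\ell^2}\ge\frac{\alpha_1q_1|X_1|}{324\ell^4}.\tag{4}$$
The diagonal contributes $\sum_{x,y}\bar a(x,y)^2/g_y\le\ell^{-3}qw_1\le\Sigma/2$.

Call $x$ *heavy for $W$* if $u_W(x)>\lambda:=r\alpha_1q_1$. We claim that
$$\mathbb E\sum_{x\text{ heavy for }W}u_W(x)\ge\Sigma/8.\tag{5}$$

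**Proof of (5).** Suppose that (5) fails. In $\Gamma_{W,W'}$, delete the diagonal, the rows heavy for $W'$, and the columns heavy for $W$. Call the result $\hat\Gamma_{W,W'}$. Row $x$ of $\Gamma_{W,W'}$ has expected sum $u_{W'}(x)$ given $W'$, and similarly for columns. So the expected total of $\hat\Gamma_{W,W'}$ is at least $\Sigma/4$.

Each row sum $\zeta$ of $\hat\Gamma_{W,W'}$ satisfies
$$\zeta\le1,\qquad\mathbb E[\zeta\mid W']\le\lambda,\qquad\mathbb E[\zeta\mid W]\le2q_1,\qquad\mathbb E\zeta\le4\alpha_1q_1 .$$
Column sums satisfy the same bounds with $W$ and $W'$ exchanged.

Take two disjoint blocks $W_1,\dots,W_r$ and $W'_1,\dots,W'_r$. Put $\Gamma=\sum_{i,j}\hat\Gamma_{W_i,W'_j}$ and $E=r^2\alpha_1q_1\ge1/16$. Given any one pair $(W_i,W'_j)$, every row or column sum of $\Gamma$ has conditional mean at most
$$1+r\lambda+2rq_1+4E\le29E.$$
Delete the rows and columns whose sums exceed $120E$. By Markov's inequality, each term $\hat\Gamma_{W_i,W'_j}(x,x')$ survives with conditional probability at least $1/2$. After division by $120E$, all row and column sums are at most $1$. By (4), the expected total is at least $c|X_1|/\ell^4$.

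Place three further blocks, each of at most $18\ell r$ rounds, before, between and after these two. Set the matrix to zero unless all three are $2r$-complete. By Lemma 1(ii), this costs a factor of at most $16/13$ in the expected total.

A positive entry now means that $x$ informs $x'$ through some $B(y,r)$. Lemma 3 gives two nodes of $X$ at distance at most $C\ell^7r$, which contradicts separation. This proves (5).

**The smaller system.** We have $\mathbb E\sum_yg_y\beta_W(y)=w_1$. By (4) and (5), there is a value $W^0$ whose set $X'$ of heavy nodes is nonempty and satisfies
$$w':=\sum_{x\in X'}u_{W^0}(x)\ge\ell^{-3}q\sum_yg_y\beta_{W^0}(y).$$
Put $g'_y=g_y\beta_{W^0}(y)$ and $a'_W(x,y)=a_W(x,y)\beta_{W^0}(y)$, discarding hubs of zero capacity. This is a hub system on $X'$ with total weight $w'$ and unchanged ratios. Finally,
$$\lambda|X'|\le w'\le\sum_y(\mathbb E\beta_W(y))\sum_xa_{W^0}(x,y)\le2q_1|X_1|,$$
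which gives the other two bounds. □

**Lemma 6 (No shared hubs).** Let $r\in[\chi^{1-\eta},\chi]$ be an integer and let $q\ge\chi^{-1-\eta}$. No hub system of radius $r$ satisfies
$$w\ge|X|/4,\qquad w\ge q\,g(Y),\qquad\bar a(x,y)\le qg_y/Q .$$

*Proof.* Apply Lemma 5 repeatedly, with $q_j=\ell^{-3j}q$, $\alpha_0=1/4$ and $\alpha_{j+1}=r\alpha_jq_j/16$. For $j\le2k$ we have $rq_j/16\ge\chi^{-3\eta}$. Hence $\alpha_j\ge\chi^{-1/5}/4$, $r\alpha_j/8\ge\chi^{2/3}$ and $r^2\alpha_jq_j\ge1$. Also $q/Q\le\ell^{-3}q_j$, so the hypotheses hold at each step. After $2k$ steps we obtain a nonempty set with at most $\chi^{k-4k/3}<1$ elements, a contradiction. □

Fix a node $o$, and write $A(z)=\{v:d(v,o)\ge z\}$. Given $M>0$, let $\mathsf S(z,s,m)$ be the statement that at least $Q^{-2s}M$ nodes $v\in A(z)$ satisfy $|B(v,\chi Q^{-s})|\le m$.

**Lemma 7 (Descent).** Let $s\ge1$ and $t=\chi Q^{-s}$. Suppose that $(3s+5)\delta\le\eta$, $m\le n/2$ and $|A(z-2t)|\le M$. Then $\mathsf S(z,s,m)$ implies $\mathsf S(z-t,\,2s+5,\,m')$, where $m'=mQ^{3s+5}/\chi$.

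*Proof.* **Separated balls.** Consider the radii $r_i=\ell^{10i}\lceil t/Q\rceil\le t$ for $0\le i\le\lceil k/\delta\rceil$. Since $n\le\chi^k$, every node $v$ has an index $i<\lceil k/\delta\rceil$ with $|B(v,r_{i+1})|\le Q|B(v,r_i)|$.

Group the nodes counted by $\mathsf S(z,s,m)$ by this index and by the dyadic size of $B(v,r_i)$. In the largest group there are an integer radius $r$ and a number $b\le m$ with
$$t/Q\le r\le t/\ell^{10},\qquad|B(v,r)|\ge b,\qquad|B(v,\ell^{10}r)|\le\min\{2Qb,\ m\}.$$
Put $\hat r=\ell^9r$, and let $X$ be a maximal $2\hat r$-separated subset of this group. The balls $B(x,2\hat r)$ cover the group, so
$$b|X|\ge Q^{-2s-2}M.\tag{6}$$

Set $\Delta=\chi Q^{-2s-4}\le r$ and $t'=\Delta/Q\ge1$. Call $v\in A(z-t)$ *small* if $|B(v,t')|\le m'$, and *large* otherwise. Let $N$ be the number of small nodes. We must show that $N\ge Q^{-4s-10}M$.

Choose a maximal $2t'$-separated set of large nodes as centers. Partition the large nodes into *cells* of radius $2t'$ around them. The $t'$-balls of the centers are disjoint subsets of $A(z-2t)$, each with more than $m'$ nodes. So there are at most $M/m'$ cells. For the same reason, at most $m/m'$ cells meet any one $B(x,\hat r)$ with $x\in X$.

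**Each ball emits long edges.** For $x\in X$, put
$$\psi(v)=\min\{r,\ (2r-d(v,x))_+\}.$$
Its support has at most $n/2$ nodes, so (2) gives $\mathcal E_W(\psi)\ge r^2b/(2\chi)$.

Write each edge along which $\psi$ changes as $uv$ with $d(u,x)<d(v,x)$. Then $u\in B(x,2r)$, and we call $v$ the *outer end*. The edge is *long* if $d(v,x)-d(u,x)\ge\Delta$, and *short* otherwise. Each of the following events has probability $o(1)$ as $\chi\to\infty$.

- *Short edges carry energy above $r^2b/(4\chi)$.* Their energy is at most $\Delta\sum_{v\in B(x,\hat r)}D_x(v)$. By Lemma 1(iii), this has mean at most $2Qb\Delta\le2r^2b/(Q\chi)$.
- *Some outer end lies outside $A(z-t)$.* This requires $D_o(u)\ge t/2$ for some $u\in B(x,2r)$. By Lemma 1(iv), the probability is at most $4/t$.
- *Some long edge has a large outer end in $B(x,\hat r)$.* Applying Lemma 1(iv) to each relevant cell, with root $x$, bounds the probability by $2m/(m'\Delta)\le2/Q$.

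Put $\omega=b/(4\chi)$. With probability at least $3/4$, none of these events occurs. The long edges then have total weight at least $\omega$, and their outer ends are of three types:

1. small and inside $B(x,\hat r)$;
2. small and outside $B(x,\hat r)$;
3. large and outside $B(x,\hat r)$.

Let $\omega_j(x)$ be the total weight of long edges of type $j$. For some $j$,
$$\sum_{x\in X}\mathbb E\min\{1,\ \omega_j(x)/\omega\}\ge|X|/4.\tag{7}$$

**Type 1.** The balls $B(x,\hat r)$ are disjoint. By Lemma 1(iii), each small node in one of them carries expected type-1 weight at most $1/\Delta$. So (7) gives $N/\Delta\ge\omega|X|/4$. By (6), $N\ge Q^{-4s-6}M/16$, which suffices.

**Types 2 and 3.** For type 2, regard each small node as a cell by itself. For type 3, use the cells above. Let $Y$ be the set of cell centers. Define $a_W(x,y)$ as the weight of the type-$j$ edges of $x$ with outer end in cell $y$, divided by $\max\{\omega,\omega_j(x)\}$.

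The inner ends for different $x$ lie in disjoint balls, so $\sum_xa_W(x,y)\le|\text{cell }y|/\omega$. Any capacities at least this large therefore give a hub system of radius $2r$. By (7), $w\ge|X|/4$. An edge of type 2 or 3 has drop at least $\hat r/2$ towards $x$, so Lemma 1(iv) gives
$$\mathbb P(a_W(x,y)>0)\le4/\hat r.$$

For type 2, take $g_y=1/\omega$, so that $\bar a(x,y)\le4g_y/\hat r$. Lemma 6 with $q=4Q/\hat r$ forces $|X|/4<qN/\omega$. By (6), $N\ge Q^{-3s-4}M/64$, which suffices.

For type 3, take $g_y=\max\{|\text{cell }y|,m'\}/\omega$, so that $g(Y)\le2M/\omega$. Put $q=Q^{-2s-3}/\chi$. Then (6) gives $w\ge q\,g(Y)$, while
$$\frac{\bar a(x,y)}{g_y}\le\frac{4\omega}{\hat rm'}\le\frac{Q^{-3s-5}}{\hat r}\le\frac qQ .$$
This contradicts Lemma 6, so (7) cannot hold for type 3. □

**Completion of the proof.** Suppose that $H>\chi/Q$, and put $t_0=\chi/Q^2$. If some ball of radius $t_0$ contains more than $n/2$ nodes, let $o$ be its center. Otherwise choose $o$ arbitrarily. In both cases $|B(v,t_0)|\le n/2$ whenever $d(v,o)>2t_0$.

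Put $h=(k+2)t_0$. Some node is at distance at least $H/2\ge\ell h$ from $o$. Hence there is $z_0\in\{h,2h,\dots,\ell h\}$ with
$$M:=|A(z_0-h)|\le2|A(z_0)|.$$
Thus $\mathsf S(z_0,2,n/2)$ holds.

Apply Lemma 7 with $s_j=7\cdot2^j-5$ for $j=0,\dots,k$. Its hypotheses hold because $(3s_j+5)\delta\le21\cdot2^k\delta=\eta$ and each step lowers the level by at most $t_0$. Each step multiplies $m$ by at most $\chi^{\eta-1}$. In the end some ball has at most
$$\tfrac12\chi^{k}\,\chi^{-(k+1)(1-\eta)}<1$$
nodes, although it contains its center. This contradiction proves the theorem. □

### A.4 Proof of Theorem 3

Call a window *complete* if every node informs every other node within it. The grouping of paths below is a spider decomposition in the sense of Klein and Ravi (1995).

**Lemma 8 (Merging tokens).** In two complete windows, $m$ tokens at distinct known nodes can almost surely be replaced by at most $\lceil m/2\rceil$ such tokens with the same sum.

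*Proof.* Let $z_i^0$ be the token of node $i$, or zero if it has none. In round $r$ of the first window, node $i$ broadcasts $z_i^{r-1}$, stores what it holds and receives, and forms $z_i^r=\sum_j\zeta_{ij}^rz_j^{r-1}$. The sum runs over $i$ and its neighbors, and the $\zeta_{ij}^r$ are shared independent Gaussian numbers. Regard each term as an arc from $(j,r-1)$ to $(i,r)$.

For each vertex of this layered graph that can reach $(1,F)$, fix one arc towards $(1,F)$. Move one pebble from each token along these arcs, in synchrony. When two or more pebbles are about to enter the same vertex $(i,r)$, stop them all and assign them to node $i$. At most one pebble reaches $(1,F)$, and it is assigned to node $1$.

The $m$ tracks are vertex-disjoint. The values at their ends are stored at the assigned nodes, of which there are at most $\lceil m/2\rceil$.

The matrix that maps the tokens to these $m$ values is the identity when $\zeta=1$ on the tracks and $\zeta=0$ elsewhere. Its determinant is thus a nonzero polynomial in $\zeta$, so the matrix is almost surely invertible. The sum of the tokens is therefore a linear combination of the $m$ values.

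After the second window, all nodes know the edge lists and compute the same coefficients. Each assigned node takes its part of the combination as its new token. □

For a budget of $R$ rounds, take $F=\lceil2\bar H\rceil\lceil\log_2(n^2R/\nu)\rceil$. As in Lemma 1(ii), all windows are complete with probability at least $1-\nu$. On this event, Algorithm 1 runs $\mathcal A$ exactly. It uses $2P=\tilde{\mathcal O}(\bar H)$ rounds per query and supplies unbiased gradients of $f$ with variance at most $\varsigma^2=\sigma^2/(n\tau P)$.

For (a), let $\mathcal A$ be the multi-stage accelerated method of Ghadimi and Lan (2013a). It reaches expected gap $\epsilon$ with $\mathcal O(\sqrt\kappa\log(\Delta_f/\epsilon)+\varsigma^2/(\mu\epsilon))$ queries.

For (b), let $\mathcal A$ be the randomized stochastic gradient method of Ghadimi and Lan (2013b). It reaches expected squared gradient norm $\epsilon$ with $\mathcal O(L\Delta_f/\epsilon+L\Delta_f\varsigma^2/\epsilon^2)$ queries.

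Multiplying these counts by $2P$ proves both claims. □

### A.5 Proof of Theorem 4

We build a network of depth $k$, with $k=2$ in case (a). Let $K=\lceil\log_2(k\chi^3)\rceil$, and let $\chi'$ be the largest power of two not exceeding $\chi/(400k^2K^2)$. For a power of two $T$ with $1\le T\le(\chi')^{1-2^{-k}}$, define
$$t_k=T,\qquad t_{j-1}=\max\{1,\ t_j^2/\chi'\}.$$
Then $t_j\le(\chi')^{1-2^{-j}}$ and $t_0=1$. Also, $s_j=t_j/t_{j-1}$ is an integer with $s_jt_j\le\chi'$.

**Construction.** We define weighted networks $\mathcal P_j$ with two terminals, an inlet and an outlet. An edge of conductance $w$ contributes mass $2w$ to each endpoint, whether or not it is active. Let $M_j$ be the total mass. The network $\mathcal P_0$ is one permanent edge of conductance $1$.

The network $\mathcal P_j$ has servers $u_0,\dots,u_{s_j}$, with inlet $u_0$ and outlet $u_{s_j}$.

- Consecutive servers $u_{i-1},u_i$ are joined by $t_{j-1}$ numbered *routes*. Each route is a path with $K$ interior relays and edges of conductance $M_{j-1}$.
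- In each round, one route number is drawn uniformly for level $j$. Only the level-$j$ routes with that number are active.
- Each relay is also the inlet of its own copy of $\mathcal P_{j-1}$, whose outlet is $u_{i-1}$.

Thus $M_j=(5K+4)t_jM_{j-1}\le9Kt_jM_{j-1}$.

**Spectral gap.** Let $\mathcal E$ be the Dirichlet form of the active edges, and put $B=18K^2\chi'$. The active routes join all servers by a path of resistance $\mathcal R_j=s_j(K+1)/M_{j-1}$. Hence $M_j\mathcal R_j\le B$, and this also holds for $j=0$ with $\mathcal R_0=1$.

Let $\chi_j$ be the least constant such that, in every realization of $\mathcal P_j$,
$$\sum_v\operatorname{mass}(v)\big(\psi(v)-\psi(\text{outlet})\big)^2\le\chi_j\,\mathcal E(\psi).$$
Compare each relay and its attached copy first with its server $u_{i-1}$. A relay has mass $4M_{j-1}$ from its route, so this step costs at most $(\chi_{j-1}+4B)\mathcal E(\psi)$. Comparing the servers with the outlet costs at most $M_j\mathcal R_j\mathcal E(\psi)\le B\mathcal E(\psi)$. By the triangle inequality,
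$$\sqrt{\chi_j}\le\sqrt{\chi_{j-1}+4B}+\sqrt B\le\sqrt{\chi_{j-1}}+3\sqrt B.$$
Therefore $\chi_k\le(3k+1)^2B$.

Suppose that
$$12(9K)^k\,t_1\cdots t_k\le n,\tag{8}$$
so that $3M_k\le n$. Multiply all masses and conductances by $\lfloor n/(3M_k)\rfloor$. Split the missing mass as evenly as possible between the terminals, to reach total mass $n$. Each terminal then has mass at least $n/4$. The constant in the inequality above is now at most $((3k+1)^2+6)B\le\chi$.

Replace each vertex $v$ of mass $m_v$ by a block of $m_v$ nodes. An active edge $uv$ of conductance $w$ gives weight $w/(m_um_v)$ to each pair of nodes in its two blocks. Spread the remainder of each row uniformly over its own block.

The resulting $W$ is nonnegative, symmetric and doubly stochastic. It annihilates vectors with zero block sums, and its Dirichlet form on block-constant vectors is $\mathcal E$. So Assumption 1 holds. Let $V_0,V_1$ be the two terminal blocks.

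**Crossing time.** Fix an interval of $T$ rounds. Call it *regular* if, for every $j$, no level-$j$ route number is drawn more than $K$ times in any $t_{j-1}$ consecutive rounds of the interval. By a union bound, regularity fails with probability at most $kT^2/(K+1)!\le1/T$.

We claim that, within a regular interval, a walk between the terminals of $\mathcal P_j$ takes at least $t_j$ rounds. This is clear for $j=0$. To pass between consecutive servers of $\mathcal P_j$, a walk must cross a copy of $\mathcal P_{j-1}$ or use all $K+1$ edges of one route. Either takes at least $t_{j-1}$ rounds, and $s_j$ such passages are needed. The claim follows by induction.

Let $N$ be the largest number of successive crossings between $V_0$ and $V_1$ that a walk can make in $R$ rounds. Each crossing lasts at least $T$ rounds or begins an irregular interval. Hence $\mathbb EN\le2R/T$, and $N\le8R/T$ with probability at least $3/4$.

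**Choice of $T$.** In case (a), the requirements are
$$T\le(\chi')^{3/4},\qquad CK^2\,T\max\{1,T^2/\chi'\}\le n.$$
Since $(n\chi)^{1/3}\le\chi^{3/4}$, they allow $T\ge T_0$. If they allow no $T\ge1$, then $T_0\le1$ for small $c$. In that event we take $T=1$, $W=\mathbf J$ and a balanced partition $V_0,V_1$.

In case (b), take the largest power of two $T\le(\chi')^{1-2^{-k}}$. Then $T\ge T_0$, and (8) holds for large $\chi$ because $t_1\cdots t_k\le\chi^{k-1/2}$.

**Objective.** We split Nesterov's chain between $V_0$ and $V_1$, as in Scaman et al. (2017). Put $\lambda=(L-\mu)/8$ and use the convention $x_0=1$. For $i\in V_e$ with $e\in\{0,1\}$, let
$$f_i(x)=\frac\mu2\|x\|^2+\frac{n\lambda}{2|V_e|}\sum_{j\ge0,\ j\equiv e\ (\mathrm{mod}\ 2)}(x_j-x_{j+1})^2 .$$
At all other nodes let $f_i(x)=\frac\mu2\|x\|^2$. These functions satisfy Assumptions 2 and 3.

The minimizer of $f$ is $x_j^*=q^j$, where $q\in(0,1)$ solves $\mu q=\lambda(1-q)^2$. Therefore
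$$\ln(1/q)\le q^{-1/2}-q^{1/2}=\sqrt{\mu/\lambda}\le4/\sqrt\kappa .$$

A node whose vectors are supported on the first $j$ coordinates can create coordinate $j+1$ only if it lies in $V_{j\bmod2}$. So after $R$ rounds, every vector is supported on the first $N+1$ coordinates. It follows that
$$\|x-x^*\|^2\ge q^{2(N+1)}\|x^*\|^2,$$
and the bound $N\le8R/T\le8R/T_0$ completes the proof. □
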